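# Saddle avoidance for the three-block Bregman Peaceman-Rachford splitting method with almost every kernel

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theorem of Zhao, Lan, and Xu for the three-block Bregman Peaceman-Rachford splitting method (3-BPRSM) states that, under the Kurdyka-Łojasiewicz property, bounded sequences converge to a critical point. We strengthen the conclusion: for almost every Bregman kernel and almost every initial point, the limit is not an active strict saddle. The kernel is drawn once, from an explicit distribution in an arbitrarily small $C^2$ neighborhood of a given kernel. The problem is not perturbed, and the iteration is neither damped nor noisy. The nonsmooth term may be any proper lower semicontinuous function, and the saddles need not be isolated. We assume that the smooth terms are $C^2$ with Lipschitz gradients, that the relaxation factors satisfy $r+s>0$ and $r+s\ne1,2$, and that the penalty parameter and the convexity modulus of the kernel exceed explicit thresholds. An example shows that "almost every kernel" cannot be replaced by "every kernel", even after a generic linear perturbation of the objective.

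**Keywords:** Peaceman-Rachford splitting method, Bregman distance, three-block nonconvex nonseparable optimization, active strict saddle, Kurdyka-Łojasiewicz property

**MSC 2020:** 90C26, 65K05, 49J52

## 1 Introduction

Models for sparse recovery and image decomposition often combine a nonconvex regularizer, such as the $l_{1/2}$ quasi-norm [2], with smooth terms that couple several groups of variables. A common form is

$$\min\ f(x)+g(y)+h(z)+l(x,y,z)\quad\text{s.t.}\quad Ax+y+z=b, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, $g,h,l$ are smooth, $A\in\mathbb R^{m\times n}$, and $b\in\mathbb R^m$.

The first-order theory of splitting methods for such problems is well developed. For the alternating direction method of multipliers (ADMM), see Li and Pong [3], Wang et al. [4], and Themelis and Patrinos [5]. Liu et al. [6] analyzed a two-block Bregman Peaceman-Rachford method with a coupling term. Zhao, Lan, and Xu [1] extended it to (1.1) under the name 3-BPRSM. Their main result [1, Theorem 3.10] gives convergence of bounded sequences to a critical point under the Kurdyka-Łojasiewicz property (KLP). It leaves open whether that point can be a saddle.

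For smooth objectives, a random initial point is enough to avoid strict saddles. This is known for basic first-order methods [7], for primal-dual and Douglas-Rachford-type methods [8,9], and, by recent work of Li, Zhu, and Li [10], for two-block and consensus Bregman ADMM. For nonsmooth objectives, Davis and Drusvyatskiy [11] introduced active strict saddles and showed that damped proximal methods avoid them on weakly convex problems. Atenas [12] obtained such results for damped shadow versions of the Davis-Yin, Douglas-Rachford, and Peaceman-Rachford methods, again under weak convexity. Other approaches randomize the individual steps [13,14].

These results do not cover 3-BPRSM with a general $f$. Its $x$-update can be multivalued and discontinuous, and it can send an open set to a single point. The randomness of the initial point may therefore be lost, and Example 4.2 shows that this leads to a real failure. We prove that a generic choice of the Bregman kernel, which is already a parameter of the method, removes the failure. The contributions are as follows.

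- **(N1)** We fix any problem (1.1) whose smooth part is $C^2$ with a Lipschitz gradient, and parameters satisfying Assumption 3.2. For almost every kernel and initial point, 3-BPRSM does not converge to an active strict saddle (Theorem 3.9). This needs no weak convexity, semialgebraicity, or genericity of the problem, and it holds for every choice of minimizers in the subproblems.
- **(N2)** For the $l_p$ reconstruction model with arbitrary data, rational $p\in(0,1)$, and $r+s<2$, the same choices give convergence to a second-order critical point with at most $m$ nonzero entries (Corollary 4.1).
- **(N3)** With the Euclidean kernel, the conclusion can fail for an open set of initial points and an open set of linear perturbations of the objective (Example 4.2).

Our theorem asks for one more derivative than [1] and excludes $r+s=1$. Its thresholds for the penalty and the kernel are not uniformly weaker than those of [1].

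Several ingredients are borrowed. Identifiable manifolds are taken from [15], and our notion of almost every kernel follows the idea of prevalence [16]. Perturbing a system near finitely many points of an orbit is familiar from the Kupka-Smale theorem [17]. We also use Minty's parametrization [18] and the standard finite-length argument [19]. The new difficulty is that the kernel acts on only one block, and this block may return exactly to earlier values. A perturbation can then act many times, and its effects could cancel. Lemma 3.7 and Theorem 3.8 deal with this.

Section 2 collects definitions and tools. Section 3 contains the algorithm and its analysis. Section 4 gives the application and the example, and Section 5 lists open questions.

## 2 Preliminaries

We write $v=(x,y,z)$, $\omega=(v,\lambda)$, and

$$P(v)=g(y)+h(z)+l(v),\qquad \rho(v)=Ax+y+z-b,$$

$$\mathcal L_\beta(\omega)=f(x)+P(v)-\langle\lambda,\rho(v)\rangle+\tfrac\beta2\|\rho(v)\|^2 .$$

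Directions are written $d=(d_x,d_y,d_z)$. Manifolds are embedded, a *rational ball* is an open ball with rational center and radius, and $c,C$ denote positive constants that may change. With $\partial$ the limiting subdifferential, $\bar\omega$ is a critical point of $\mathcal L_\beta$ if and only if

$$\rho(\bar v)=0,\qquad \bar\lambda=\nabla_yP(\bar v)=\nabla_zP(\bar v),\qquad \bar\xi:=A^\top\bar\lambda-\nabla_xP(\bar v)\in\partial f(\bar x). \tag{2.1}$$

**Definition 2.1.** Fix $0<\sigma<L_\phi$. A kernel $\phi\in C^2(\mathbb R^n)$ is *admissible* if $\sigma I\preceq\nabla^2\phi\preceq L_\phi I$. Its Bregman distance is $\Delta_\phi(x,x')=\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle$.

**Definition 2.2.** Let $\varepsilon>0$, and let $\phi_0\in C^2(\mathbb R^n)$ satisfy $(\sigma+\varepsilon)I\preceq\nabla^2\phi_0\preceq(L_\phi-\varepsilon)I$. Enumerate the rational balls of $\mathbb R^n$ as $B_i=B(c_i,\varrho_i)$, $i\ge1$. Let $\chi$ be smooth, equal to $1$ on $B(0,1)$, and supported in $B(0,2)$. For $\theta=(\theta_i)_{i\ge1}$ with $\theta_i\in\mathbb R^n$ and $\|\theta_i\|\le1$, put

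$$\phi_\theta(x)=\phi_0(x)+\sum_{i\ge1}\varepsilon_i\,\chi\Big(\frac{x-c_i}{\varrho_i}\Big)\langle\theta_i,x-c_i\rangle. \tag{2.2}$$

Here $\varepsilon_i>0$ is so small that the $i$th term and its first two derivatives are bounded by $2^{-i}\varepsilon$. *Almost every kernel* means $\phi_\theta$ for almost every $\theta$, where the $\theta_i$ are independent and uniform on the closed unit ball.

Every $\phi_\theta$ is admissible and lies within $\varepsilon$ of $\phi_0$ in the $C^2$ norm. The gradient of the $i$th term equals $\varepsilon_i\theta_i$ on $B_i$ and vanishes outside $2B_i=B(c_i,2\varrho_i)$. Its norm is everywhere at most $C_0\varepsilon_i\|\theta_i\|$, where $C_0$ depends only on $\chi$.

**Definition 2.3.** A *smooth piece* of $f$ is a $C^2$ manifold $M\subset\operatorname{dom}f$ such that $f|_M$ is $C^2$. Let $\Sigma_M$ be the set of pairs $(x,\xi)$ such that $x\in M$ and the projection of $\xi$ onto $T_xM$ is the gradient of $f|_M$ at $x$.

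Locally, $M=\{\Phi=0\}$ for a $C^2$ submersion $\Phi$, and $f|_M$ has a $C^2$ extension $\hat f$. Then $\Sigma_M$ consists of the pairs with $x\in M$ and $\xi=\nabla\hat f(x)+\sum_ia_i\nabla\Phi_i(x)$. Hence it is an $n$-dimensional $C^1$ manifold with tangent space

$$\{(\tau,\zeta):\ \tau\in T_xM,\ \Pi\zeta=H(x,\xi)\tau\},\qquad H(x,\xi)=\Pi\Big(\nabla^2\hat f(x)+\sum_ia_i\nabla^2\Phi_i(x)\Big)\Pi, \tag{2.3}$$

where $\Pi$ is the orthogonal projection onto $T_xM$. The matrix $H$ is continuous on $\Sigma_M$.

**Definition 2.4.** (cf. [11,15]) A pair $(v,\xi)$ with $(x,\xi)\in\Sigma_M$ has *negative curvature along $M$* if

$$\langle H(x,\xi)d_x,d_x\rangle+\langle\nabla^2P(v)d,d\rangle<0\quad\text{for some }d\text{ with }d_x\in T_xM,\ Ad_x+d_y+d_z=0. \tag{2.4}$$

A critical point $\bar\omega$ is an *active strict saddle* if there is a smooth piece $M\ni\bar x$ such that

- (i) $(\bar v,\bar\xi)$ has negative curvature along $M$;
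- (ii) $x\in M$ whenever $\xi\in\partial f(x)$ and $(x,\xi,f(x))$ is close enough to $(\bar x,\bar\xi,f(\bar x))$.

We use the KLP only through the following lemma. Proper lower semicontinuous semialgebraic functions have the KLP [19].

**Lemma 2.5.** [19, Lemma 6] *Let $F$ be proper and lower semicontinuous. Suppose that $F$ has the KLP at each point of a compact set $\Omega$ and equals $F_*$ on $\Omega$. Then there are $\eta>0$ and a continuous concave $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and with $\varphi'$ continuous and positive on $(0,\eta)$, such that*

$$\varphi'(F(\omega)-F_*)\operatorname{dist}(0,\partial F(\omega))\ge1$$

*whenever $\operatorname{dist}(\omega,\Omega)<\eta$ and $0<F(\omega)-F_*<\eta$.*

Recall that continuous images of Borel subsets of Polish spaces are called analytic. They are measurable for the completion of every $\sigma$-finite Borel measure [20].

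**Lemma 2.6.** *Let $\mathcal X$ be a Polish probability space, $\mathcal P$ a $C^1$ manifold of dimension $N$, and $Z\subset\mathcal X\times\mathcal P$ analytic. Let $\Theta:\mathcal X\times\mathcal P\to\mathbb R^N$ be continuous and locally Lipschitz in its second argument. There is a null set $\mathcal N\subset\mathcal X\times\mathbb R^N$ with the following property. If $(\theta,p)\in Z$ and $(\theta,\Theta(\theta,p))\notin\mathcal N$, then every vector in $T_p\mathcal P$ is a limit of quotients $(p_\ell-p)/\eta_\ell$ with $(\theta,p_\ell)\in Z$ and $\eta_\ell\downarrow0$.*

**Proof.** Apply the Lebesgue density theorem [21] and Fubini's theorem to a Borel subset of $Z$ of full measure. This gives a Borel null set $\mathcal N_0$ such that, for $(\theta,p)\in Z\setminus\mathcal N_0$, the point $p$ is a density point of the section $Z_\theta$. At a density point every tangent vector is a limit of the stated form.

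Let $\mathcal N$ be the image of $\mathcal N_0$ under $(\theta,p)\mapsto(\theta,\Theta(\theta,p))$. It is analytic. Almost all its sections are null, because locally Lipschitz maps between manifolds of equal dimension preserve null sets. Thus $\mathcal N$ is null. $\square$

## 3 Algorithm and convergence analysis

We study the method of [1] without its stopping test.

**Algorithm 1 (3-BPRSM).** Given $\omega^0\in\mathbb R^{n+3m}$, for $k=0,1,\dots$ choose

$$x^{k+1}\in\operatorname*{argmin}_x\{\mathcal L_\beta(x,y^k,z^k,\lambda^k)+\Delta_\phi(x,x^k)\}, \tag{3.1}$$

and compute

$$\begin{aligned}
\lambda^{k+\frac12}&=\lambda^k-r\beta\rho(x^{k+1},y^k,z^k),\\
y^{k+1}&=\operatorname*{argmin}_y\mathcal L_\beta(x^{k+1},y,z^k,\lambda^{k+\frac12}),\\
z^{k+1}&=\operatorname*{argmin}_z\mathcal L_\beta(x^{k+1},y^{k+1},z,\lambda^{k+\frac12}),\\
\lambda^{k+1}&=\lambda^{k+\frac12}-s\beta\rho(v^{k+1}).
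\end{aligned} \tag{3.2}$$

A *run* is any infinite sequence generated in this way. We do not require $x^0\in\operatorname{dom}f$.

**Assumption 3.1.** The function $f$ is proper and lower semicontinuous, $P$ is $C^2$ with $\|\nabla^2P\|\le L$, and $\phi$ is admissible.

**Assumption 3.2.** We have $\beta>0$, $t:=r+s>0$, and $t\ne2$. With $\gamma=\min\{t,|2-t|\}$ and $\Gamma=2(t+1)/\gamma^2$:

- (i) $\beta>L+2\Gamma L^2/\beta$ and $\sigma>2\beta\|A\|^2\big(|r|+(1+\Gamma)r^2\big)+2\Gamma L^2/\beta$;
- (ii) $|1-t|\beta>L$.

For any $(r,s)$ with $t>0$ and $t\ne1,2$, these conditions hold once $\beta$ and then $\sigma$ are large. This includes every pair with $t\neq 1$ in the region $D$ of [1, Assumption 3.5]. Since the bound on $\sigma$ is strict, any admissible kernel can serve as $\phi_0$ in (2.2) after a slight adjustment of $\sigma$ and $L_\phi$.

**Remark 3.3.** Since $\beta>L$, the updates (3.2) make $(y^k,z^k,\lambda^k)$ a $C^1$ function of $(x^k,y^{k-1},z^{k-1},\lambda^{k-1})$. For $k\ge1$, define $\xi^k$ by

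$$\xi^k+G^k+\nabla\phi(x^k)-\nabla\phi(x^{k-1})=0, \tag{3.3}$$

where $G^k=\nabla_xP(x^k,y^{k-1},z^{k-1})-A^\top\lambda^{k-1}+\beta A^\top\rho(x^k,y^{k-1},z^{k-1})$. With $\Lambda=L+\beta\|A\|^2+L_\phi$, (3.1) gives

$$f(x)\ge f(x^k)+\langle\xi^k,x-x^k\rangle-\tfrac\Lambda2\|x-x^k\|^2\qquad\forall x\in\mathbb R^n. \tag{3.4}$$

Thus $\xi^k\in\partial f(x^k)$, and $(x^k,\xi^k)\in\Sigma_M$ for every smooth piece $M\ni x^k$.

The optimality condition for $z$ gives

$$\lambda^k=\mu(v^k)\quad(k\ge1),\qquad \mu(v):=\nabla_zP(v)+(1-s)\beta\rho(v).$$

Put $G(v,x^+)=\nabla_xP(x^+,y,z)-A^\top\mu(v)+\beta A^\top\rho(x^+,y,z)$. For $k\ge1$, the triple $(v,v^+,\xi^+)=(v^k,v^{k+1},\xi^{k+1})$ is a zero of the $C^1$ map $\Psi=(\Psi_1,\Psi_2,\Psi_3)$ given by

$$\begin{aligned}
\Psi_1&=\xi^++G(v,x^+)+\nabla\phi(x^+)-\nabla\phi(x),\\
\Psi_2&=\beta(z^+-z)-\nabla_yP(x^+,y^+,z)+\nabla_zP(v^+),\\
\Psi_3&=\beta\rho(v^+)-(1-t)\beta\rho(v)+r\beta A(x^+-x)+\nabla_zP(v^+)-\nabla_zP(v).
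\end{aligned} \tag{3.5}$$

When $\lambda=\mu(v)$, the equations $\Psi_2=\Psi_3=0$ are equivalent to the $y$- and $z$-updates, whatever $x^+$ is.

We first prove descent and convergence, following the usual scheme [1,19]. We do not rely on [1, Lemma 3.4], because the first equality in its formula (3.23) omits the inner product of the $y$- and $z$-increments. Let $\kappa=\operatorname{sign}(2-t)(t+1)/\gamma$ and

$$\begin{aligned}V(v)&=\mathcal L_\beta(v,\mu(v))+(\kappa-s)\beta\|\rho(v)\|^2\\&=f(x)+P(v)-\langle\nabla_zP(v),\rho(v)\rangle+(\kappa-\tfrac12)\beta\|\rho(v)\|^2 .\end{aligned} \tag{3.6}$$

**Lemma 3.4.** *Under Assumptions 3.1 and 3.2(i), there is $\delta>0$ with the following property. Let $x\in\operatorname{dom}f$ and $\lambda=\mu(v)$. Suppose that $\mathcal L_\beta(x^+,y,z,\lambda)+\Delta_\phi(x^+,x)\le\mathcal L_\beta(v,\lambda)$, and complete the step by (3.2). Then*

$$V(v^+)\le V(v)-\delta\|v^+-v\|^2. \tag{3.7}$$

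**Proof.** Write $\rho=\rho(v)$, $\rho^+=\rho(v^+)$, and $a=A(x^+-x)$. The $y$- and $z$-subproblems are $(\beta-L)$-strongly convex. The multiplier updates change $\mathcal L_\beta$ by $r\beta\|\rho+a\|^2$ and $s\beta\|\rho^+\|^2$. Hence

$$\begin{aligned}V(v^+)-V(v)\le{}&-\tfrac\sigma2\|x^+-x\|^2-\tfrac{\beta-L}2\big(\|y^+-y\|^2+\|z^+-z\|^2\big)\\&+\beta\big[r\|\rho+a\|^2+s\|\rho\|^2+\kappa(\|\rho^+\|^2-\|\rho\|^2)\big].\end{aligned}$$

By $\Psi_3=0$, we have $\rho^+=(1-t)\rho-u$ with $\|u\|^2\le2r^2\|a\|^2+2L^2\beta^{-2}\|v^+-v\|^2$. Note that $|1-t|=1-\gamma$ for $t<2$ and $|1-t|=1+\gamma$ for $t>2$. Convexity of the squared norm therefore gives

$$\operatorname{sign}(2-t)\,(\|\rho^+\|^2-\|\rho\|^2)\le-\gamma\|\rho\|^2+\|u\|^2/\gamma .$$

Also, $r\|\rho+a\|^2+s\|\rho\|^2\le(t+1)\|\rho\|^2+(|r|+r^2)\|a\|^2$. So the bracket is at most

$$\big(|r|+(1+\Gamma)r^2\big)\|a\|^2+\Gamma L^2\beta^{-2}\|v^+-v\|^2,$$

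and Assumption 3.2(i) yields (3.7). $\square$

**Theorem 3.5.** (Strong convergence) *Suppose that Assumptions 3.1 and 3.2(i) hold.*

- *(i) Every cluster point $\bar\omega$ of a bounded run is critical. Along any subsequence converging to it, $\xi^k\to\bar\xi$ and $f(x^k)\to f(\bar x)$.*
- *(ii) If $\mathcal L_\beta$ has the KLP, then every bounded run satisfies $\sum_k\|\omega^{k+1}-\omega^k\|<\infty$.*
- *(iii) If $t<2$ and the objective has bounded sublevel sets on the feasible set, then every run is bounded.*

**Proof.** (i) Put $u_k=\|v^k-v^{k-1}\|$. Since $V$ is lower semicontinuous and the run is bounded, (3.7) shows that $V(v^k)$ decreases to a finite $V_*$ and that $u_k\to0$.

Combining $\Psi_3=0$ with $\rho(v^k)-\rho(v^{k-1})=O(u_k)$ and $t\ne0$ gives $\rho(v^k)=O(u_k)$. The equations $\Psi_1=\Psi_2=0$ and $\lambda^k=\mu(v^k)$ then show that

$$\xi^k+\nabla_xP(v^k)-A^\top\lambda^k,\qquad\nabla_yP(v^k)-\lambda^k,\qquad\nabla_zP(v^k)-\lambda^k$$

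are all $O(u_k)$. Along a convergent subsequence, (3.4) and lower semicontinuity give $f(x^k)\to f(\bar x)$. Passing to the limit proves (2.1).

(ii) By the proof of (i), $\mathcal L_\beta=V_*$ on the cluster set, and for $k\ge2$,

$$\operatorname{dist}(0,\partial\mathcal L_\beta(\omega^k))\le Cu_k,\qquad|V(v^k)-\mathcal L_\beta(\omega^k)|\le Cu_k^2 .$$

Put $a_k=V(v^k)-V_*$. If some $a_k$ vanishes, the run is eventually constant. Otherwise, for large $k$, there are two possibilities. If $\mathcal L_\beta(\omega^k)-V_*\ge a_k/2$, Lemma 2.5 gives $C\varphi'(a_k/2)u_k\ge1$. If not, then $a_k\le2Cu_k^2$.

In both cases $\psi'(a_k)u_k\ge1$ for the concave function $\psi(a)=2C\varphi(a/2)+2\sqrt{2Ca}$. Therefore $\delta u_{k+1}^2\le u_k[\psi(a_k)-\psi(a_{k+1})]$, and so

$$2u_{k+1}\le u_k+\delta^{-1}[\psi(a_k)-\psi(a_{k+1})].$$

Summation gives $\sum u_k<\infty$. The claim follows because $\mu$ is Lipschitz.

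(iii) Here $\kappa\ge2$, so (3.6) gives $V(v)\ge f(x)+P(x,y,z-\rho(v))+\beta\|\rho(v)\|^2$. The point $(x,y,z-\rho(v))$ is feasible, and $V(v^k)\le V(v^1)$. Hence $v^k$ and $\lambda^k=\mu(v^k)$ are bounded. $\square$

We now turn to the nature of the limit. Assumptions 3.1 and 3.2 are in force for the rest of this section. Fix a smooth piece $M$. A run *converges along $M$* if it converges to some $\bar\omega$ with $\bar x\in M$ and $x^k\in M$ for all large $k$. Given $K\ge1$ and a rational ball $U$, a run is *$(K,U)$-confined* if $x^k\in M$ and $(v^k,\xi^k)\in U$ for all $k\ge K$.

For a run converging along $M$, write

$$T=T_{\bar x}M,\quad H=H(\bar x,\bar\xi),\quad Q=\nabla^2\phi(\bar x),\quad E=T\times\mathbb R^{2m},\quad E_0=\{0\}\times\mathbb R^{2m}.$$

Let $\Pi$ be the projection onto $T$, and let $G'$ be the derivative of $G$ at $(\bar v,\bar x)$. The linearizations of $\Psi_2=\Psi_3=0$ at $(\bar v,\bar v)$ determine $d^+$ from $d$ and $d_x^+$. Let $\mathcal R$ be the space of pairs $(d,d^+)\in E\times E$ that satisfy these two linear equations together with

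$$Hd_x^++\Pi\big[G'(d,d_x^+)+Q(d_x^+-d_x)\big]=0. \tag{3.8}$$

The coefficient of $d_x^+$ in (3.8) is the operator

$$X=H+\Pi\big(\nabla^2_{xx}P(\bar v)+\beta A^\top A+Q\big)\quad\text{on }T.$$

Replacing (3.8) by $d_x^+=d_x$ defines a linear map $d^+=D_0d$ on $E$, which preserves $E_0$. Put $\mathcal R_0=\{(d,D_0d):d\in E_0\}$.

**Lemma 3.6.** *Let a run converge along $M$, and let $(\bar v,\bar\xi)$ have negative curvature along $M$. There are a quadratic form $W$ on $\mathbb R^{n+2m}$, constants $\nu>1$ and $C_1$, and a rational ball $U\ni(\bar v,\bar\xi)$ such that:*

- *(i) every periodic orbit of $D_0$ is constant;*
- *(ii) $W$ takes a negative value on $E$, and $W(d^+)-\nu W(d)$ is negative definite on $\mathcal R$ and on $\mathcal R_0$;*
- *(iii) if this run and a run $\{\tilde\omega^k\}$ with an admissible kernel $\tilde\phi$ are both $(K,U)$-confined, then*

$$W(\tilde v^K-v^K)\ge-C_1\|\nabla\tilde\phi-\nabla\phi\|_\infty^2 .$$

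**Proof.** Passing to the limit in (3.1) shows that $\bar x$ minimizes $\mathcal L_\beta(\cdot,\bar y,\bar z,\bar\lambda)+\Delta_\phi(\cdot,\bar x)$. The second-order necessary condition on $M$ gives $X\succeq0$.

Consider the model problem with $b=0$, smooth part $P^\circ(d)=\frac12\langle\nabla^2P(\bar v)d,d\rangle$, and kernel $\frac12\langle Qd_x,d_x\rangle$. Its nonsmooth part is $\frac12\langle Hd_x,d_x\rangle$ on $T$ and $+\infty$ elsewhere. It satisfies our assumptions with the same constants. Its merit function (3.6) is a quadratic form $V^\circ$ on $E$.

Since $X\succeq0$, equation (3.8) says that $d_x^+$ minimizes the $x$-subproblem of the model. The choice $d_x^+=d_x$ is also allowed in Lemma 3.4. Consequently,

$$V^\circ(d^+)\le V^\circ(d)-\delta\|d^+-d\|^2\qquad\text{if }(d,d^+)\in\mathcal R\text{ or }d^+=D_0d. \tag{3.9}$$

This proves (i).

(ii) If $(d',d')\in\mathcal R$, then $d'$ is a feasible critical point of the model with multiplier $\nabla_zP^\circ(d')$. By (3.6), the derivative of $V^\circ$ vanishes at $d'$, so $V^\circ(d-d')=V^\circ(d)$ for all $d\in E$. The pairs $(d',d')\in\mathcal R$ form the kernel of the linear map $(d,d^+)\mapsto d^+-d$ on $\mathcal R$. Thus, for $(d,d^+)\in\mathcal R$, we can choose $d'$ with $\|d-d'\|\le C\|d^+-d\|$. It follows that

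$$|V^\circ(d)|\le C\|d^+-d\|^2\quad\text{on }\mathcal R.$$

The same argument with $T$ replaced by $\{0\}$ gives this bound on $\mathcal R_0$. Choose $\nu=1+2\epsilon$ with $0<2\epsilon C\le\delta/2$. On both spaces,

$$V^\circ(d^+)-\nu V^\circ(d)\le-\tfrac\delta2\|d^+-d\|^2,\qquad\|d^+\|^2-\nu\|d\|^2\le-\epsilon\|d\|^2+(1+\epsilon^{-1})\|d^+-d\|^2 .$$

Moreover, $V^\circ$ is negative in the direction given by (2.4). Therefore $W(d)=V^\circ(\Pi d_x,d_y,d_z)+\alpha\|d\|^2$ satisfies (ii) for small $\alpha>0$.

(iii) The triples $p=(v,v^+,\xi^+)$ with $x\in M$ and $(x^+,\xi^+)\in\Sigma_M$ form a $C^1$ manifold. We claim that any two of its points near $\bar p=(\bar v,\bar v,\bar\xi)$ satisfy

$$W(\tilde v^+-v^+)\le\nu W(\tilde v-v)+C\|\Psi(\tilde p)-\Psi(p)\|^2. \tag{3.10}$$

Otherwise, there are pairs tending to $\bar p$ that violate (3.10) with constants tending to infinity. Their normalized differences accumulate at a unit tangent vector $(d,d^+,\zeta)$ in the kernel of $D\Psi(\bar p)$, with $W(d^+)\ge\nu W(d)$. By (2.3), $(d,d^+)\in\mathcal R$, so $d=d^+=0$ by (ii). The linearization of $\Psi_1$ then gives $\zeta=0$, a contradiction.

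Choose $U$ so small that (3.10) applies to confined runs, where $\Psi$ is formed with $\phi$. Along the second run, $\|\Psi\|\le2\|\nabla\tilde\phi-\nabla\phi\|_\infty$. With $C_1=4C/(\nu-1)$, the numbers

$$w_k=W(\tilde v^k-v^k)+C_1\|\nabla\tilde\phi-\nabla\phi\|_\infty^2$$

satisfy $w_{k+1}\le\nu w_k$ for $k\ge K$. They are bounded below, so $w_K\ge0$. $\square$

We shall contradict Lemma 3.6(iii) by perturbing the run. Call an index $k\ge1$ *new* if $x^k\notin\{x^0,\dots,x^{k-1}\}$, and a *return* otherwise. A *variation of length $K$* along a run is specified by the following free data:

- a vector $\dot\omega^0\in\mathbb R^{n+3m}$;
- for each new $k\le K$ with $x^k\in M$, a vector $(\dot x^k,\dot\xi^k)$ tangent to $\Sigma_M$ at $(x^k,\xi^k)$.

The other quantities are defined recursively. Put $e^0=0$. At a new index with $x^k\notin M$, put $\dot x^k=\dot\xi^k=0$. At a return with $x^k=x^j$ and $j<k$, put $\dot x^k=\dot x^j$ and $e^k=e^j$. Obtain $\dot y^k,\dot z^k,\dot\lambda^k$, and $\dot G^k$ by differentiating (3.2) and the formula for $G^k$. Finally, the equation

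$$\dot\xi^k+\dot G^k+\nabla^2\phi(x^k)\dot x^k-\nabla^2\phi(x^{k-1})\dot x^{k-1}+e^k-e^{k-1}=0 \tag{3.11}$$

defines $e^k$ at a new index and $\dot\xi^k$ at a return. A variation depends linearly on its free data. The vector $e^k$ represents the change of the kernel's gradient near $x^k$.

**Lemma 3.7.** *For almost every $(\theta,\omega^0)$, every run with kernel $\phi=\phi_\theta$ and initial point $\omega^0$ has the following property. If it is $(K,U)$-confined, then for every variation of length $K$:*

- *(i) $(\dot x^k,\dot\xi^k)$ is tangent to $\Sigma_M$ whenever $1\le k\le K$ and $x^k\in M$, including at returns;*
- *(ii) there are $\eta_\ell\downarrow0$ and $(K,U)$-confined runs $\{\omega^k_\ell\}_k$ with admissible kernels $\phi_\ell$ such that*

$$\frac{v_\ell^K-v^K}{\eta_\ell}\to\dot v^K,\qquad\limsup_\ell\frac{\|\nabla\phi_\ell-\nabla\phi\|_\infty}{\eta_\ell}\le C_0\max_{k\le K}\|e^k\| .$$

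**Proof.** A *label* of a $(K,U)$-confined run records:

- $K$ and $U$;
- which of $x^0,\dots,x^K$ coincide, and which of them lie in $M$;
- for each new $j\le K$, an index $i(j)$ with $x^j\in B_{i(j)}$, such that the balls $2B_{i(j)}$ are disjoint and do not contain $x^0$.

Every $(K,U)$-confined run has a label, and there are countably many labels. So it suffices to treat one of them. Split $\theta=(\theta_I,\theta')$, where $I$ is the set of indices $i(j)$.

To a run with this label assign the coordinates $p=(\omega^0,(p_j)_j)$, where $j\le K$ ranges over the new indices and

$$p_j=(x^j,\xi^j)\in\Sigma_M\ \text{ if }x^j\in M,\qquad p_j=\xi^j+(\Lambda+1)x^j\in\mathbb R^n\ \text{ otherwise}.$$

Then $p$ lies in a product manifold $\mathcal P$ whose dimension equals that of $(\omega^0,\theta_I)$.

Any two pairs $(x,\xi)$ and $(x',\xi')$ with property (3.4) satisfy $\langle\xi-\xi',x-x'\rangle\ge-\Lambda\|x-x'\|^2$. Hence such a pair is a Lipschitz function of $\xi+(\Lambda+1)x$. We extend this function to a Lipschitz map on $\mathbb R^n$. The coincidence pattern and (3.2) now express $\omega^0,\dots,\omega^K$, and $\xi^j$ for new $j\le K$, as locally Lipschitz functions on $\mathcal P$.

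We have $\nabla\phi_\theta(x^0)=\nabla\phi_{(0,\theta')}(x^0)$, and for new $j\le K$,

$$\nabla\phi_\theta(x^j)=\nabla\phi_{(0,\theta')}(x^j)+\varepsilon_{i(j)}\theta_{i(j)} .$$

So (3.3) at the new indices can be solved successively for the $\theta_{i(j)}$. This gives $(\omega^0,\theta_I)=\Theta(\theta',p)$, with $\Theta$ continuous and locally Lipschitz in $p$.

The pairs $(\theta,\{\omega^k\})$ satisfying (3.1) and (3.2) form a closed set, because $f$ is lower semicontinuous. Having the given label is a Borel condition. Therefore the set $Z$ of all $(\theta',p)$ arising from runs with this label is analytic. We discard the null set given by Lemma 2.6.

Take a remaining run and a variation. Its free data define a tangent vector of $\mathcal P$ at $p$, with zero components where $x^j\notin M$. Lemma 2.6 provides runs $\{\omega^k_\ell\}_k$ with the same label and the same $\theta'$, whose coordinates have this vector as limiting difference quotient. Let $\theta^\ell$ be their coefficients and $\phi_\ell=\phi_{\theta^\ell}$. By the coincidence pattern and the smoothness of (3.2), $(\omega_\ell^k-\omega^k)/\eta_\ell\to\dot\omega^k$ for $k\le K$.

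If $k\le K$ and $x^k\in B_i$ with $i\in I$, then

$$\nabla\phi_\ell(x_\ell^k)-\nabla\phi(x^k)=\nabla\phi(x_\ell^k)-\nabla\phi(x^k)+\varepsilon_i(\theta_i^\ell-\theta_i).$$

If $x^k=x^0$, the same holds without the last term. Subtract the equations (3.3) for the two runs, divide by $\eta_\ell$, and use induction on $k$. Comparison with (3.11) gives

$$\varepsilon_{i(j)}\big(\theta^\ell_{i(j)}-\theta_{i(j)}\big)/\eta_\ell\to e^j\ \text{ for new }j\le K,\qquad(\xi_\ell^k-\xi^k)/\eta_\ell\to\dot\xi^k\ \text{ for }1\le k\le K.$$

Part (i) follows because $(x_\ell^k,\xi_\ell^k)\in\Sigma_M$ whenever $x^k\in M$. Part (ii) follows because the balls $2B_i$, $i\in I$, are disjoint. $\square$

**Theorem 3.8.** (Second-order condition) *Suppose that Assumptions 3.1 and 3.2 hold, and let $M$ be a smooth piece of $f$. For almost every kernel and almost every initial point, no run converges along $M$ to a point at which $(\bar v,\bar\xi)$ has negative curvature along $M$.*

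**Proof.** Suppose that a run with the property in Lemma 3.7 does so. Take $W,\nu,U$ from Lemma 3.6, and take $K_0$ such that the run is $(K_0,U)$-confined. Lemmas 3.6(iii) and 3.7(ii) give a constant $C_2$ such that every variation of any length $K\ge K_0$ satisfies

$$W(\dot v^K)\ge-C_2\max_{k\le K}\|e^k\|^2. \tag{3.12}$$

For $k\ge K_0$, let $\Pi_k$ be the projection onto $T_k=T_{x^k}M$, and let $H_k=H(x^k,\xi^k)$. By Lemma 3.7(i), every variation satisfies, for all $k>K_0$,

$$\dot x^k\in T_k,\qquad H_k\dot x^k+\Pi_k\big[\dot G^k+\nabla^2\phi(x^k)\dot x^k-\nabla^2\phi(x^{k-1})\dot x^{k-1}+e^k-e^{k-1}\big]=0. \tag{3.13}$$

Here $\dot G^k=DG(v^{k-1},x^k)(\dot v^{k-1},\dot x^k)$. Variations also satisfy the linearizations of $\Psi_2=\Psi_3=0$ along the run. All coefficients in these equations converge as $k\to\infty$.

We need some linear algebra. Call a sequence $\{d^j\}$ *tempered* if $\sum_j\nu^{-j}\|d^j\|^2<\infty$. Suppose that its consecutive pairs lie in $\mathcal R$, or that they lie in $\mathcal R_0$. If $W(d^j)\ge0$ for all $j$, then summing the inequality of Lemma 3.6(ii) with weights $\nu^{-j}$ shows that the sequence is tempered. Otherwise $W(d^j)\le-c\nu^j$ eventually, and it is not tempered.

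Let $D:E\to E$ be any linear map whose graph lies in $\mathcal R$. Let $S$ be its real spectral subspace for the eigenvalues of modulus less than $\sqrt\nu$. The tempered orbits are exactly those starting in $S$, so

$$d\in S\iff W(D^jd)\ge0\ \text{ for all }j\ge0\iff\inf_jW(D^jd)>-\infty . \tag{3.14}$$

In particular, $S\ne E$. On $E/S$, both $D$ and $D-I$ are invertible, and no nonzero orbit is tempered.

**Step 1: variations that do not move $x$.** We first show that variations with all $\dot x^k=0$ can attain any value of $(\dot y^K,\dot z^K)$. Choose $\dot\lambda^0=D\mu(v^0)\dot v^0$, so that the linearized equations for $\Psi_2,\Psi_3$ hold at the first step too. If $\dot y^{k+1}=\dot z^{k+1}=0$, the equation for $\Psi_2$ gives $\beta\|\dot z^k\|\le L\|\dot z^k\|$, so $\dot z^k=0$. The equation for $\Psi_3$ then gives $|1-t|\beta\|\dot y^k\|\le L\|\dot y^k\|$, so $\dot y^k=0$ by Assumption 3.2(ii). Thus every step is a bijection of $E_0$.

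Now suppose that

$$W(d)<0\quad\text{for some }d\in E_0. \tag{3.15}$$

By Lemma 3.6(ii) and convergence of the coefficients, these variations satisfy $W(\dot v^k)\le\nu W(\dot v^{k-1})-c\|\dot v^k\|^2$ for all large $k$. Prescribe the value $d$ at one sufficiently late time. From then on, $-W(\dot v^k)$ grows at least by the factor $\nu$ per step and is comparable to $\|\dot v^k\|^2$.

At new indices $k>K_0$, choose $\dot\xi^k=-(I-\Pi_k)\dot G^k$. This is allowed by (2.3) and gives $e^k=e^{k-1}-\Pi_k\dot G^k$. At earlier new indices choose $\dot\xi^k=0$. Since returns only copy earlier values of $e$,

$$\max_{j\le k}\|e^j\|\le C+\sum_{K_0<j\le k}\|\Pi_j\dot G^j\|. \tag{3.16}$$

Under (3.15) we therefore obtain a variation, defined for all lengths, such that for large $K$,

$$W(\dot v^K)\le-c\|\dot v^K\|^2<0,\qquad\|\dot v^k\|+\|e^k\|\le C\nu^{(k-K)/2}\|\dot v^K\|\quad(k\le K). \tag{3.17}$$

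**Step 2: the case of recurring short loops.** Suppose that, for some $N\ge1$, we have $x^{j+N}=x^j$ for infinitely many $j$.

We claim that for each such $j\ge K_0$, the spaces $T_j,\dots,T_{j+N}$ coincide. For each new index $i$, call $x^{i-1}$ the parent of $x^i$. This makes the visited points into a tree. We count each point among its own descendants. Let $o$ be the point of the loop whose first visit is earliest, and rotate the closed walk $x^j,\dots,x^{j+N}$ so that it ends at $o$.

Let $u\ne o$ be a point of the loop, first visited at time $i$, and let $\zeta\perp T_uM$. Consider the variation whose only nonzero free datum is $(\dot x^i,\dot\xi^i)=(0,\zeta)$. It has $\dot\omega^k=0$ for all $k$. Moreover, $e^k=-\zeta$ if $x^k$ is a descendant of $u$, and $e^k=0$ otherwise.

Since $o$ is not a descendant of $u$, after each occurrence of $u$ the walk leaves the descendants of $u$ through some step $x^{k-1}\to x^k$. At this step (3.13) gives $\Pi_k\zeta=0$. As $\zeta$ is arbitrary and the dimensions agree, $T_k=T_uM$. So every occurrence of a point other than $o$ is followed later in the walk by a point with the same tangent space. Backward induction shows that all these spaces equal $T_oM$, proving the claim.

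Fix $d\in E$. By the claim, we can choose free data with $\dot x=\Pi_jd_x$ at every point of the loop. By Step 1 and linearity, we can also arrange that $(\dot y^j,\dot z^j)=(d_y,d_z)$. Sum (3.13) over $k=j+1,\dots,j+N$. The terms containing $\nabla^2\phi$ or $e$ cancel, because the projections agree and the loop closes. Letting $j\to\infty$ gives

$$Y(I+D_0+\dots+D_0^{N-1})d=0,\qquad\text{where }Yd:=Hd_x+\Pi G'(d,d_x).$$

The operator in parentheses is invertible. Indeed, a vector in its kernel has a periodic $D_0$-orbit, so it is fixed by Lemma 3.6(i), and hence it is zero. Therefore $Y=0$.

By (3.8), the graph of $D_0$ lies in $\mathcal R$, so we may take $D=D_0$ in (3.14). For $d\notin S$, the vector $D_0d-d$ lies in $E_0\setminus S$. Its orbit stays in $E_0$, so (3.15) holds.

For the variation in (3.17), $Y=0$ implies $\|\Pi_k\dot G^k\|=o(\|\dot v^{k-1}\|)$. By (3.16) and (3.17), $\max_{k\le K}\|e^k\|=o(\|\dot v^K\|)$. This contradicts (3.12).

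**Step 3: the remaining case.** Suppose that for each $N\ge1$, only finitely many $j$ satisfy $x^{j+N}=x^j$. The convergent sequence $\{x^k\}$ is then not eventually constant, so there are infinitely many new indices.

We first show that $X$ is invertible. If $X\tau=0$ with $0\ne\tau\in T$, there is $(0,d^+)\in\mathcal R$ with $d_x^+=\tau$, and $W(d^+)<0$. At a large new index $K$, take all earlier free data to be zero and put $\dot x^K=\Pi_K\tau$. Choose the normal part of $\dot\xi^K$ so that $e^K\in T_K$. Then $e^K\to-X\tau=0$ and $\dot v^K\to d^+$, contrary to (3.12).

Hence $\mathcal R$ is the graph of a linear map $D:E\to E$. The equations satisfied by variations have the limiting form

$$d^k=Dd^{k-1}+J(e^{k-1}-e^k). \tag{3.18}$$

Here $Je$ is the solution $d^+$ of the linearized equations $\Psi_2=\Psi_3=0$ with $d=0$ and $d_x^+=X^{-1}\Pi e$. Also, at any large new index we may prescribe $e^k$ freely. To do so, solve (3.13) for $\dot x^k$ and (3.11) for $\dot\xi^k$. The resulting pair is tangent to $\Sigma_M$.

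We use the following observation twice. Consider variations of lengths $K\to\infty$ such that

$$\dot v^K\to d,\qquad e^K\to e,\qquad\|e^k\|\le C\nu^{(k-K)/2}\quad(k\le K).$$

Then

$$Dd+Je\in S. \tag{3.19}$$

To see this, extend each variation by prescribing $e^k=0$ at new indices $k>K$. Fix $j\ge1$. If $K+j$ is a return, the time since the previous visit tends to infinity with $K$. Hence $e^{K+j}\to0$ whether $K+j$ is new or a return. Since (3.13) holds at both kinds of indices, (3.18) gives $\dot v^{K+j}\to D^{j-1}(Dd+Je)$. By (3.12), the values $W(D^{j-1}(Dd+Je))$ are bounded below uniformly in $j$. Now (3.14) proves (3.19).

For the first application, let $K$ be new, take all earlier free data to be zero, and prescribe $e^K=e$. Then $d=-Je$, and (3.19) gives $(I-D)Je\in S$. Since $I-D$ is invertible on $E/S$,

$$\operatorname{range}J\subset S. \tag{3.20}$$

The $x$-components of the vectors $Je$ fill $T$. By (3.20) and $S\ne E$, there is therefore some $d\in E_0\setminus S$. Moreover, $D_0-D$ takes values in the range of $J$, so $D_0^jd\equiv D^jd$ modulo $S$. The sequence $\{D_0^jd\}\subset E_0$ is thus not tempered, and (3.15) holds.

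For the second application, divide the variation in (3.17) by $\|\dot v^K\|$ and pass to a subsequence. This yields limits $d,e$ that satisfy (3.19) and $W(d)<0$. By (3.20), $Dd\in S$, and so $d\in S$. This contradicts (3.14) and completes the proof. $\square$

We can now prove the main result.

**Theorem 3.9.** (Convergence and saddle avoidance) *Suppose that Assumptions 3.1 and 3.2 hold. For almost every kernel there is a Lebesgue null set of initial points outside which the following statements hold.*

- *(i) No run of 3-BPRSM converges to an active strict saddle.*
- *(ii) If $\mathcal L_\beta$ has the KLP, then every bounded run has finite length and converges to a critical point that is not an active strict saddle.*
- *(iii) Suppose that $\mathcal L_\beta$ has the KLP and that each critical point either is an active strict saddle or gives a local minimizer of (1.1). Then $\{v^k\}$ converges to a local minimizer for every bounded run.*

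**Proof.** Let $\bar\omega$ be an active strict saddle with manifold $M$. By Definition 2.4 and the continuity of $H$, the point $(\bar v,\bar\xi,f(\bar x))$ has an open neighborhood $O$ with two properties. If $(v,\xi,f(x))\in O$ and $\xi\in\partial f(x)$, then $x\in M$. If in addition $(x,\xi)\in\Sigma_M$, then $(v,\xi)$ has negative curvature along $M$.

By the Lindelöf property, countably many such neighborhoods $O_i$, with manifolds $M_i$, cover the triples of all active strict saddles. They do not depend on the kernel. Discard the null sets of Theorem 3.8 for all $M_i$.

Suppose that a run converges to an active strict saddle. By Theorem 3.5(i), $(v^k,\xi^k,f(x^k))$ converges to a point of some $O_i$. The run therefore converges along $M_i$. The limit of $(x^k,\xi^k)$ lies in $\Sigma_{M_i}$, so the limit has negative curvature along $M_i$. This has been excluded, and Fubini's theorem gives (i). Parts (ii) and (iii) follow from Theorem 3.5. $\square$

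## 4 Application and example

We return to the sparse reconstruction model of [1, Section 4], with a general exponent:

$$\min\ w\sum_{i=1}^n|x_i|^p+\tfrac12\|y\|^2+\tfrac12\|D_1x+D_2y+z\|^2\quad\text{s.t.}\quad Ax+y+z=b. \tag{4.1}$$

Here $w>0$, $p\in(0,1)$ is rational, $D_1\in\mathbb R^{m\times n}$, and $D_2\in\mathbb R^{m\times m}$. The data are otherwise arbitrary.

**Corollary 4.1.** *Suppose that Assumption 3.2 holds for (4.1) and that $r+s<2$. For almost every kernel and initial point, every run converges to a critical point $\bar\omega$ with the following property. If $I=\operatorname{supp}\bar x$, then*

$$\|d_y\|^2+\|D_1d_x+D_2d_y+d_z\|^2\ge wp(1-p)\sum_{i\in I}|\bar x_i|^{p-2}(d_x)_i^2 \tag{4.2}$$

*whenever $\operatorname{supp}d_x\subset I$ and $Ad_x+d_y+d_z=0$. In particular, the columns of $D_1-A$ indexed by $I$ are linearly independent, and $|I|\le m$.*

**Proof.** The subproblems are coercive, so runs exist. The objective is coercive and semialgebraic, so Theorem 3.5 gives convergence.

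If $x_i^k\ne0$, then $|\xi_i^k|=wp|x_i^k|^{p-1}$. Since $\{\xi^k\}$ is bounded, the nonzero entries of $x^k$ stay away from zero. The run therefore converges along the smooth piece $\{x:\operatorname{supp}x=I\}$. There are finitely many such pieces, and Theorem 3.8 gives (4.2). Taking $d=(d_x,0,-Ad_x)$ proves the last assertion. $\square$

The exceptional set of kernels in Theorem 3.9 cannot be removed.

**Example 4.2.** Let $n=2$, $m=1$, $A=0$, $b=0$, and $P=\frac12(y^2+z^2)$. Take $\phi=\frac12\|x\|^2$, $r=0$, $s=\frac12$, and $\beta=25$. Assumption 3.2 holds with $L=\sigma=1$ and $\Gamma=12$. Put $a_j=(j,0)$ and

$$u_1=(2,2),\qquad u_2=(1,-2),\qquad u_3=(3,1),\qquad u_4=(0,\sqrt5/2).$$

Fix a small $\epsilon>0$. Let $I_{-1}$ be the closed disk of radius $\epsilon$ about $a_{-1}$, let $I_0=\{a_0\}$, and let $I_j=\{a_j+\tau u_j:|\tau|\le\epsilon\}$ for $1\le j\le4$. Define

$$f_0(x)=\begin{cases}-x_1,&x\in I_{-1}\cup I_0,\\-x_1+\frac12(1-\|u_j\|^2)\tau^2,&x=a_j+\tau u_j\in I_j,\ 1\le j\le4,\\+\infty,&\text{otherwise}.\end{cases}$$

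Let $f=f_0-\langle c,\cdot\rangle$, where $c\in\mathbb R^2$ is any vector that is sufficiently small relative to $\epsilon$. This function is lower semicontinuous and semialgebraic.

If $x^k\in I_{j-1}$, the function $f+\frac12\|\cdot-x^k\|^2$ equals $\frac12(i-j)^2-j+\frac12+O(\epsilon)$ on $I_i$. A run with $x^0\in I_{-1}$ therefore visits $I_0,I_1,\dots,I_4$ in this order and then stays in $I_4$. Minimization on the segments gives $\tau_1=\langle u_1,c\rangle$ and $\tau_j=\langle u_j,\tau_{j-1}u_{j-1}+c\rangle$, that is,

$$\tau_1=2c_1+2c_2,\qquad\tau_2=-3c_1-6c_2,\qquad\tau_3=-5c_2 .$$

On $I_4$ we have $f_0=-4-x_2^2/10$, so each step into $I_4$ satisfies $x_2^+=\frac54(x_2+c_2)$. Hence $x^k=(4,-5c_2)$ for all $k\ge5$.

The run converges by Theorem 3.5. Its limit is an active strict saddle, with curvature $-\frac15$ along the relative interior of $I_4$. This happens for every $x^0\in I_{-1}$, every $(y^0,z^0,\lambda^0)$, and every small $c$.

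## 5 Concluding remarks

Under Assumptions 3.1 and 3.2, an arbitrarily small random change of the kernel, made once, keeps 3-BPRSM from converging to an active strict saddle from almost every initial point. The result is qualitative: it gives no bound on the time needed to leave a saddle, and (2.2) is an infinite series. The following questions remain.

- (a) Does Theorem 3.9 hold for $r+s=1$, which includes the Bregman ADMM? The invertibility used in Step 1 of Theorem 3.8 can fail there.
- (b) For structured problems such as (4.1), can (2.2) be replaced by a finite-dimensional family of kernels that keeps the $x$-subproblem easy to solve?
- (c) What second-order condition holds at the limit when the iterates do not settle on a single smooth piece?
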